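# On the exact backward error and a sharp forward error bound for systems $A^\top Ax=A^\top b+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a full column rank matrix $A\in\mathbb R^{m\times n}$, we study the system $A^\top Ax=A^\top b+c$ under perturbations of $(A,b,c)$ measured in a weighted Frobenius norm. Calandra, Gratton, Riccietti and Vasseur computed its structured condition number $K$ and left the minimal backward error undetermined. We show that a perturbation of size $\epsilon=t\,\sigma_{\min}(A)$, with $t<1$, moves the solution $x$ by at most $(K\epsilon+\|x\|t^2)/(1-t)^2$. This bound is sharp, and for $t\le 1/10$ it gives the worst-case error of every such system up to an absolute factor. We then express the squared minimal backward error of any nonzero vector as the supremum of an explicit concave function. The result extends to convex regularization terms. For $b\neq0$, the formula for the unregularized problem reduces to an optimization over two scalars, and over one scalar if $c$ is not perturbed.

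**Key words.** Extended normal equations, backward error, condition number, forward error, strong duality.

**AMS subject classifications.** 65F20, 65F35, 65G50, 90C20.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. This paper is about the perturbation theory of the extended normal equations
$$A^\top Ax=A^\top b+c, \tag{1.1}$$
which are the optimality conditions of
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2-c^\top x. \tag{1.2}$$

The least squares case $c=0$ is well understood. Bounds for finite perturbations were given by Wedin [16], and the exact condition number in the Frobenius norm by Gratton [5]. Waldén, Karlson and Sun [15] found the minimal backward error. The estimate of Karlson and Waldén [8] is always within a factor $\sqrt2$ of it [6], and Hallman [7] has recently given a variational characterization. Backward errors for constrained least squares problems are treated in [4, 10]. Those for KKT systems [14] answer a different question, because the residual block is then prescribed along with $x$.

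For $c\ne0$, the closest work is that of Calandra, Gratton, Riccietti and Vasseur [2]. Their Theorem 3.3 is a closed formula for the structured condition number. Their Theorem 3.4 parametrizes the perturbations of $A$ that make a given vector an exact solution. A nonlinear constraint in this parametrization obstructs the minimization, so they use a linearized backward error, in the manner of [3, 9]. Its accuracy is guaranteed under a smallness hypothesis on the unknown backward error [2, Lemma 3.5].

Both factors of the resulting forward error estimate are thus first order quantities. We are not aware of a later formula for the minimal backward error of (1.1), or of a sharp version of [2, Theorem 3.3] for finite perturbations.

**Contributions.** Theorem 3.2 strengthens the condition number theorem of [2] to a sharp bound for all perturbations smaller than $\sigma_{\min}(A)$. For perturbations up to $\sigma_{\min}(A)/10$, it also gives a lower bound that matches up to an absolute factor on every problem. Theorem 4.2 determines the minimal backward error of any nonzero approximate solution, however inaccurate, and gives the optimal perturbation under a nondegeneracy condition. We deduce a formula for regularized problems, a reduction to at most two scalar unknowns when $b\ne0$, and, when $b$ may be perturbed, bounds for the linearized estimate with no smallness hypothesis.

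**Structure.** Section 2 gives two motivating examples. Conditioning is treated in section 3 and the backward error in section 4. Section 5 deals with the computation and estimation of the backward error, and section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $\sigma=\sigma_{\min}(A)$. We fix weights $\alpha,\beta\ge0$. A perturbation $\delta=(E,f,g)$ replaces the data by
$$(A+E,\ b+\alpha f,\ c+\beta g),\qquad\text{and}\qquad \|\delta\|^2=\|E\|_F^2+\|f\|^2+\|g\|^2 .$$
The associated inner product is $\langle\cdot,\cdot\rangle$. The weights of [2] are $\theta_1=1/\alpha$ and $\theta_2=1/\beta$. Taking $\alpha=0$ or $\beta=0$ keeps $b$ or $c$ fixed.

The solution of (1.1) is $x$, and $r=b-Ax$. For $\|E\|<\sigma$, the perturbed solution is $x(\delta)$. Its derivative at $\delta=0$ is $F'$, and the absolute condition number $K$ is the operator norm of $F'$. One has $K=\|\bar M\|^{1/2}$, where
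$$\bar M=(\beta^2+\|r\|^2)(A^\top A)^{-2}+(\alpha^2+\|x\|^2)(A^\top A)^{-1}-M_0-M_0^\top \tag{1.3}$$
and $M_0=A^\dagger rx^\top(A^\top A)^{-1}$. For $\alpha=\beta=1$ this is [2, Theorem 3.3]. The general case follows from (3.2) below.

## 2. Two motivating examples

### 2.1. Failure of the first order estimate

Take $m=n=1$, $\alpha=\beta=1$, $A=1$, $b=2N$ and $c=-N$, with $N>0$. Then $x=r=N$, and (1.3) gives $K=\sqrt2$ for every $N$. However, the perturbation $\delta=(-\epsilon,0,0)$ gives
$$|x(\delta)-x|=\frac{N\epsilon^2}{(1-\epsilon)^2}.$$
For $N=10^{12}$ and $\epsilon=10^{-4}$, the perturbation is less than $10^{-16}$ times the norm of the data. The first order estimate of the relative error is about $1.4\cdot10^{-16}$, while the true relative error is about $10^{-8}$.

Letting $N\to\infty$ shows that no bound of the form $K\epsilon\,\phi(\epsilon/\sigma)$ holds for all data, whatever the finite function $\phi$. Theorem 3.2 identifies the missing term.

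### 2.2. Regularized subproblems

The multilevel Levenberg–Marquardt models in [2, section 2.2] have the form (1.2) with an added term $\frac\lambda2\|x\|^2$. This term can be absorbed by appending $\sqrt\lambda I_n$ to $A$, but the backward error then allows perturbations of a block that is known exactly. If that block is kept fixed, the condition for $\tilde x$ to solve a perturbed problem is the one for (1.1) with $c$ replaced by $c-\lambda\tilde x$. Hence the case $c\neq0$ is needed even for ordinary ridge regression.

## 3. Conditioning under finite perturbations

In this section we estimate the worst-case forward error
$$\omega(\epsilon)=\max_{\|\delta\|\le\epsilon}\|x(\delta)-x\|,\qquad 0<\epsilon<\sigma .$$
The condition number describes only the limit $K=\lim_{\epsilon\to0}\omega(\epsilon)/\epsilon$.

Put $\tilde A=A+E$. Since $A^\top r=-c$, we have the exact identity
$$x(\delta)-x=(\tilde A^\top\tilde A)^{-1}\big[\tilde A^\top(\alpha f-Ex)+E^\top r+\beta g\big], \tag{3.1}$$
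and $F'\delta$ is obtained by replacing $\tilde A$ with $A$. Define the linear map
$$T(w,y)=(ry^\top-wx^\top,\ \alpha w,\ \beta y),\qquad w\in\mathbb R^m,\ y\in\mathbb R^n.$$
For $p\in\mathbb R^n$, $y=(\tilde A^\top\tilde A)^{-1}p$ and $y_0=(A^\top A)^{-1}p$, we get
$$p^\top(x(\delta)-x)=\langle T(\tilde Ay,y),\delta\rangle,\qquad p^\top F'\delta=\langle T(Ay_0,y_0),\delta\rangle. \tag{3.2}$$
Thus the adjoint of $F'$ maps $p$ to $T(Ay_0,y_0)$. The squared norm of this triple is $p^\top\bar Mp$, which proves (1.3). It also follows that
$$\|T(Ay,y)\|\le K\|A^\top Ay\|\qquad\text{for all }y\in\mathbb R^n. \tag{3.3}$$

Let $\Pi=AA^\dagger$, and let $u,v$ be unit vectors with $Av=\sigma u$ and $A^\top u=\sigma v$. The next lemma controls the part of $T(\tilde Ay,y)$ that (3.3) does not cover.

**Lemma 3.1.** *For every $w\in\mathbb R^m$,*
$$\|T((I_m-\Pi)w,\,-A^\dagger w)\|\le (K\sigma+\|x\|)\,\|w\| .$$

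*Proof.* Set $a_1=\|(I_m-\Pi)r\|/\sigma$ and $a_2=\|\Pi r\|/\sigma$. Apply (3.3) with $y=v$, and split $rv^\top-\sigma ux^\top$ by the projectors $I_m-\Pi$ and $\Pi$. The reverse triangle inequality, applied to the second part, gives
$$K^2\sigma^2\ge a_1^2+(a_2-\|x\|)^2+\alpha^2+\beta^2/\sigma^2. \tag{3.4}$$
Let $w_1=\|(I_m-\Pi)w\|$ and $w_2=\|\Pi w\|$, so that $\|A^\dagger w\|\le w_2/\sigma$. By the same splitting, the norm to be estimated is at most the Euclidean norm of
$$\big(\|x\|w_1+a_1w_2,\ a_2w_2,\ \alpha w_1,\ \beta w_2/\sigma\big).$$
This vector equals
$$\|x\|\,(w_1,w_2,0,0)+\big(a_1w_2,\ (a_2-\|x\|)w_2,\ \alpha w_1,\ \beta w_2/\sigma\big).$$
The first term has norm $\|x\|\|w\|$. By (3.4), the second has norm at most $K\sigma\|w\|$. ∎

We can now state the first main result.

**Theorem 3.2.** *Let $A$ have full column rank, let $0<\epsilon<\sigma$, and put $t=\epsilon/\sigma$.*

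*(i) Every $\delta$ with $\|\delta\|\le\epsilon$ satisfies*
$$\|x(\delta)-x-F'\delta\|\le\frac{(2t-t^2)K\epsilon+\|x\|t^2}{(1-t)^2}. \tag{3.5}$$
*Consequently,*
$$\omega(\epsilon)\le\frac{K\epsilon+\|x\|t^2}{(1-t)^2}. \tag{3.6}$$

*(ii) If $t\le1/10$, then*
$$\tfrac15\big(K\epsilon+\|x\|t^2\big)\le\omega(\epsilon)\le\tfrac54\big(K\epsilon+\|x\|t^2\big).$$

*(iii) Let $\alpha=\beta=0$. For all $m\ge n$ and all prescribed positive values of $\sigma$, $K$ and $\|x\|$, there are data for which (3.6) is an equality for every $\epsilon<\sigma$. For any other weights and any $t<1$, the ratio of the two sides of (3.6) can be arbitrarily close to $1$.*

*Proof.* (i) Let $\|p\|=1$, and take $y,y_0$ as in (3.2). Put $w=Ey$ and $y'=y+A^\dagger w$. Then $\tilde Ay=Ay'+(I_m-\Pi)w$, so
$$T(\tilde Ay,y)-T(Ay_0,y_0)=T\big(A(y'-y_0),\,y'-y_0\big)+T\big((I_m-\Pi)w,\,-A^\dagger w\big). \tag{3.7}$$
Moreover,
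$$A^\top A(y'-y_0)=A^\top\tilde Ay-p=-E^\top\tilde Ay .$$
Since $\|E\|\le\epsilon$ and $\sigma_{\min}(\tilde A)\ge\sigma(1-t)$, we have
$$\|E^\top\tilde Ay\|\le\frac t{1-t},\qquad \|w\|\le\frac{t}{\sigma(1-t)^2}.$$
By (3.3) and Lemma 3.1, the norm of (3.7) is at most
$$\frac{Kt}{1-t}+\frac{(K\sigma+\|x\|)\,t}{\sigma(1-t)^2}.$$
Multiplying by $\epsilon$, using (3.2) and maximizing over $p$ gives (3.5). Adding $\|F'\delta\|\le K\epsilon$ gives (3.6).

(ii) The upper bound follows from (3.6). For the lower bound, write $\omega=\omega(\epsilon)$, $X=\|x\|t^2$ and $Y=K\epsilon$. The perturbations $\delta_\pm=(\pm\epsilon uv^\top,0,0)$ change only the singular value $\sigma$, and (3.1) becomes
$$x(\delta_\pm)-x=\frac{\pm\epsilon(u^\top r-\sigma v^\top x)-\epsilon^2v^\top x}{(\sigma\pm\epsilon)^2}\;v. \tag{3.8}$$
Adding the two numerators yields
$$2\epsilon^2|v^\top x|\le\big[(\sigma+\epsilon)^2+(\sigma-\epsilon)^2\big]\omega,$$
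that is, $t^2|v^\top x|\le(1+t^2)\omega$. Next, (3.3) gives
$$K\sigma^2\ge\|(rv^\top-\sigma ux^\top)(I_n-vv^\top)\|_F=\sigma\|(I_n-vv^\top)x\|.$$
These two inequalities imply
$$X\le(1+t^2)\,\omega+tY. \tag{3.9}$$
Now choose $\delta$ of norm $\epsilon$ with $\|F'\delta\|=Y$. By (3.5),
$$(1-4t+2t^2)Y\le(1-t)^2\omega+X .$$
With (3.9), this gives $(1-5t+2t^2)Y\le2(1-t+t^2)\omega$. For $t\le1/10$,
$$\tfrac72(1-5t+2t^2)-2(1-t+t^2)=5\big(\tfrac1{10}-t\big)(3-t)\ge0,$$
so $Y\le3.5\,\omega$. Then (3.9) gives $X\le1.36\,\omega$, and $X+Y\le5\omega$.

(iii) Let $\sigma,K_0,\chi>0$ be the prescribed values. Take $A$ rectangular diagonal with diagonal $(\sigma_1,\dots,\sigma_1,\sigma)$ and $\sigma_1\geq\sigma$. Let $u,v$ be the $n$th coordinate vectors, and set
$$x=\chi v,\qquad r=(\sigma\chi+K_0\sigma^2)u,\qquad b=Ax+r,\qquad c=-A^\top r .$$
For $\alpha=\beta=0$, the matrix $\bar M$ is diagonal. Its last entry is $K_0^2$, and the others tend to zero as $\sigma_1\to\infty$. Hence $K=K_0$ for large $\sigma_1$, and (3.8) shows that $\delta_-$ attains (3.6).

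For other weights, multiply $b$ and $c$ by $N$. Then $x$, $r$ and the error (3.8) are multiplied by $N$, while $K/N\to K_0$ by (1.3). The ratio therefore tends to $1$ as $N\to\infty$. ∎

If $c=0$, then $a_2=0$ in (3.4), so $\|x\|t^2\le tK\epsilon$. For least squares problems, the first order term therefore always dominates. The behaviour of section 2.1 requires $c\neq0$.

## 4. Backward error analysis

Let $\tilde x\in\mathbb R^n$ be an approximate solution, and put
$$\tilde r=b-A\tilde x,\qquad h=A^\top\tilde r+c,\qquad \rho=\sqrt{\alpha^2+\|\tilde x\|^2}.$$
From now on we assume $\rho>0$, which excludes only the case where $\tilde x=0$ and $b$ is fixed. In this section $A$ may have any rank, provided $m\ge n$.

Write
$$\Delta=[E,f]\in\mathbb R^{m\times(n+1)},\qquad z=\begin{bmatrix}-\tilde x\\ \alpha\end{bmatrix},\qquad P=\begin{bmatrix}I_n\\0\end{bmatrix},$$
so that $E=\Delta P$ and $\|z\|=\rho$. The residual of the perturbed system at $\tilde x$ is
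$$H(\delta)=(A+E)^\top(\tilde r+\Delta z)+c+\beta g=h+J\delta+P^\top\Delta^\top\Delta z, \tag{4.1}$$
where $J\delta=E^\top\tilde r+A^\top\Delta z+\beta g$. The minimal backward error is
$$\eta=\min\{\|\delta\|:H(\delta)=0\},$$
with $\eta=+\infty$ if no admissible perturbation exists. The minimum posed in [2, (3.5)] is $\eta^2$.

### 4.1. A convexity property

The constraint $H(\delta)=0$ is not convex. However, it consists of $n$ equations whose quadratic parts depend only on $\Delta^\top\Delta$, and $\Delta$ has at least $n$ rows. This is the structure of the quadratic matrix programs for which Beck [1] proved strong duality under regularity conditions. We give a direct argument that needs no such conditions. It uses a dimension count of the kind familiar from rank reduction in semidefinite programming [11].

**Lemma 4.1.** *Let $m\ge n$. For all $\delta_1,\delta_2$ and $\lambda\in[0,1]$, there is a perturbation $\delta$ with*
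$$H(\delta)=\lambda H(\delta_1)+(1-\lambda)H(\delta_2),\qquad \|\delta\|^2\le\lambda\|\delta_1\|^2+(1-\lambda)\|\delta_2\|^2 .$$

*Proof.* Write $\delta_i=(\Delta_i,g_i)$, and set
$$\delta_0=\lambda\delta_1+(1-\lambda)\delta_2,\qquad Z=\lambda(1-\lambda)(\Delta_1-\Delta_2)^\top(\Delta_1-\Delta_2),\qquad k=P^\top Zz .$$
We have $\lambda\Delta_1^\top\Delta_1+(1-\lambda)\Delta_2^\top\Delta_2=\Delta_0^\top\Delta_0+Z$. By (4.1) and the convexity of $\|g\|^2$, it suffices to find $\delta$ with
$$H(\delta)=H(\delta_0)+k,\qquad\|\delta\|^2\le\|\delta_0\|^2+\operatorname{tr}Z. \tag{4.2}$$

If $Zz=0$, take $\delta=\delta_0$. Otherwise let $e=Zz/\sqrt{z^\top Zz}\neq0$. Then $ee^\top z=Zz$ and $\|e\|^2\le\|Z\|\le\operatorname{tr}Z$. For $w\in\mathbb R^m$, consider $\delta(w)=(\Delta_0+we^\top,g_0)$. There is a matrix $W\in\mathbb R^{n\times m}$, independent of $w$, such that
$$\begin{aligned}H(\delta(w))&=H(\delta_0)+Ww+\|w\|^2k,\\ \|\delta(w)\|^2&=\|\delta_0\|^2+2w^\top\Delta_0e+\|w\|^2\|e\|^2 .\end{aligned}$$
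The system $Ww_0+s_0k=0$ has $n$ equations and $m+1>n$ unknowns, so it has a solution $(w_0,s_0)\ne0$. We choose its sign so that
$$2w_0^\top\Delta_0e+s_0\|e\|^2\le0 .$$
The equation $\gamma^2\|w_0\|^2=1+\gamma s_0$ has a root $\gamma>0$. This is clear if $w_0\ne0$. If $w_0=0$, the choice of sign forces $s_0<0$, and $\gamma=-1/s_0$.

For $w=\gamma w_0$, we obtain $Ww+\|w\|^2k=k$ and $\|\delta(w)\|^2\le\|\delta_0\|^2+\|e\|^2$. This proves (4.2). ∎

### 4.2. The minimal backward error

For $y\in\mathbb R^n$, define
$$s(y)=1-\tilde x^\top y,\qquad \ell(y)=\rho\|y\|+\tilde x^\top y,\qquad D(y)=s(y)^2-\rho^2\|y\|^2 .$$
Since $\ell\ge0$ and $D(y)=(1-\ell(y))(1+\ell(-y))$, the set
$$\mathcal Y=\{y:\ell(y)<1\}=\{y:D(y)>0\}$$
is an open convex neighbourhood of $0$. For $y\in\mathcal Y$, let
$$d(y)=2c^\top y-\beta^2\|y\|^2+\frac1{\rho^2}\left(\|\tilde r\|^2-\frac{\|s(y)\tilde r-\rho^2Ay\|^2}{D(y)}\right). \tag{4.3}$$

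**Theorem 4.2.** *Let $m\ge n$ and $\rho>0$. Then $d$ is concave on $\mathcal Y$, and*
$$\eta^2=\sup_{y\in\mathcal Y}d(y). \tag{4.4}$$
*Assume in addition that $(\alpha,\beta)\ne(0,0)$ and that $\tilde r\ne Aw$ whenever $\|w\|=\rho$. The latter holds, for example, if $b\notin\operatorname{range}(A)$. Then the supremum is attained at some $y\in\mathcal Y$, and the unique optimal perturbation is*
$$E=p\tilde x^\top-\hat ry^\top,\qquad f=-\alpha p,\qquad g=-\beta y, \tag{4.5}$$
*where*
$$\hat r=\frac{s(y)\tilde r-\rho^2Ay}{D(y)},\qquad p=\frac{s(y)Ay-\|y\|^2\tilde r}{D(y)}. \tag{4.6}$$

*Proof.* We first show that there is no duality gap. Let
$$V(q)=\min\{\|\delta\|^2:H(\delta)=q\}\in[0,+\infty].$$
This function is convex by Lemma 4.1, and $V(h)=0$. Its sublevel sets are images of closed balls under $H$, so they are compact and $V$ is lower semicontinuous. A proper lower semicontinuous convex function equals its biconjugate [12, section 12]. Therefore
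$$\eta^2=V(0)=\sup_y\inf_q\{V(q)+2y^\top q\}=\sup_{y\in\mathbb R^n}\varphi(y),$$
where
$$\varphi(y)=\inf_\delta\mathcal L(\delta,y),\qquad \mathcal L(\delta,y)=\|\delta\|^2+2y^\top H(\delta).$$
The function $\varphi$ is concave, as an infimum of affine functions, and $\varphi(0)=0$.

Next we restrict the supremum to $\mathcal Y$. By (4.1),
$$\mathcal L(\delta,y)=2h^\top y+2y^\top J\delta+\|\delta\|^2+\operatorname{tr}(\Delta S\Delta^\top),\qquad S=Pyz^\top+z(Py)^\top. \tag{4.7}$$
The extreme eigenvalues of $S$ are $z^\top Py\pm\rho\|y\|$, namely $-\ell(y)$ and $\ell(-y)$. Hence $\varphi(y)=-\infty$ if $\ell(y)>1$. If $\ell(y)=1$, then $\lambda y\in\mathcal Y$ and $\varphi(\lambda y)\ge\lambda\varphi(y)$ for $0<\lambda<1$. It follows that $\eta^2=\sup_{\mathcal Y}\varphi$.

We now compute $\varphi(y)$ for $y\in\mathcal Y$, writing $s=s(y)$. We have
$$\mathcal L(\delta,y)=\big[\|\Delta\|_F^2+2(Ay+\Delta Py)^\top(\tilde r+\Delta z)\big]+\big[\|g\|^2+2\beta y^\top g\big]+2c^\top y,$$
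which is strictly convex in $\delta$. The second bracket has minimum $-\beta^2\|y\|^2$, attained at $g=-\beta y$. The first is stationary when
$$\Delta=-\hat r(Py)^\top-pz^\top,\qquad\text{where}\quad \hat r=\tilde r+\Delta z,\quad p=Ay+\Delta Py .$$
This is (4.5). Substituting $\Delta$ in the definitions of $\hat r$ and $p$ gives
$$s\hat r+\rho^2p=\tilde r,\qquad \|y\|^2\hat r+sp=Ay,$$
whose solution is (4.6). At a stationary point, a quadratic function equals its constant term plus half of its linear term. The minimum of the first bracket is therefore
$$\begin{aligned}\tilde r^\top p+(Ay)^\top\hat r&=\frac{2s\,\tilde r^\top Ay-\|y\|^2\|\tilde r\|^2-\rho^2\|Ay\|^2}{D(y)}\\ &=\frac{\|\tilde r\|^2}{\rho^2}-\frac{\|s\tilde r-\rho^2Ay\|^2}{\rho^2D(y)} .\end{aligned}$$
Thus $\varphi=d$ on $\mathcal Y$, which proves the concavity of $d$ and (4.4).

Finally, assume the additional hypotheses, and take a maximizing sequence for $d$. It is bounded: if $\alpha>0$ then $\mathcal Y$ is bounded, and if $\beta>0$ we use
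$$d(y)\le\|\tilde r\|^2/\rho^2+2c^\top y-\beta^2\|y\|^2 .$$
Let $y$ be a limit point, and suppose that $\ell(y)=1$. Then $D(y)=0$ and $s(y)=\rho\|y\|>0$. Since $d$ is bounded below along the sequence, (4.3) forces $s(y)\tilde r=\rho^2Ay$. Hence $\tilde r=A(\rho y/\|y\|)$, which is excluded.

So $y\in\mathcal Y$ and $\eta^2=d(y)<\infty$. Any optimal $\delta$ satisfies $\mathcal L(\delta,y)=\eta^2=\varphi(y)$. It is therefore the unique minimizer (4.5) of $\mathcal L(\cdot,y)$. ∎

With $\alpha=\beta=0$, formula (4.4) gives the minimum of $\|E\|_F^2$ over the set described in [2, Theorem 3.4].

With $c=0$ and $\beta=0$, the substitution $w=\rho y/s(y)$ turns (4.4) into
$$\eta^2=\frac{\|\tilde r\|^2}{\rho^2}-\inf_{\|w\|<1}\frac{\|\tilde r/\rho-Aw\|^2}{1-\|w\|^2}.$$
This is Hallman's variational form [7, Lemma 5] of the formula of [15], for one right-hand side.

*Remark 4.3.* The hypothesis $m\ge n$ cannot be dropped. Take $A=[1,\ 0]$, $b=0$, $c=(0,1)^\top$, $\tilde x=0$, $\alpha=1$ and $\beta=0$. Then $\eta^2=\min_{f\ne0}(1+f^{-2}+f^2)=3$. On the other hand, $d(y)=2y_2-y_1^2/(1-\|y\|^2)$ has supremum $2$.

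### 4.3. Regularized problems

The same argument covers section 2.2, as well as nonsmooth penalties and fixed convex constraints.

**Corollary 4.4.** *Let $m\ge n$ and $\rho>0$. Let $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a proper convex function with $\partial R(\tilde x)\ne\emptyset$. Let $\eta_R$ be the least $\|\delta\|$ for which $\tilde x$ minimizes*
$$\xi\mapsto\tfrac12\|(A+E)\xi-b-\alpha f\|^2-(c+\beta g)^\top\xi+R(\xi).$$
*Then*
$$\eta_R^2=\sup_{y\in\mathcal Y}\Big\{d(y)-2\sup_{k\in\partial R(\tilde x)}k^\top y\Big\}.$$

*Proof.* The optimality condition is $H(\delta)\in\mathcal K$, where $\mathcal K=\partial R(\tilde x)$ is closed and convex. Let
$$V_R(q)=\min\{\|\delta\|^2:H(\delta)-q\in\mathcal K\}.$$
This function is proper, and it is convex by Lemma 4.1. Each sublevel set is the sum of a compact set and $-\mathcal K$, hence closed. Taking biconjugates as before gives
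$$\eta_R^2=V_R(0)=\sup_y\Big\{\varphi(y)-2\sup_{k\in\mathcal K}k^\top y\Big\}.$$
The function in braces is concave, vanishes at $0$, and equals $-\infty$ where $\ell>1$. The supremum can therefore be restricted to $\mathcal Y$ as in Theorem 4.2. ∎

## 5. Computation and estimation of the backward error

### 5.1. Reduction to scalar unknowns

We now eliminate the vector $y$ from (4.4). Put
$$B=\rho^2A+\tilde r\tilde x^\top,\qquad C=\rho^2I_n-\tilde x\tilde x^\top .$$
Then $C$ is positive semidefinite, and
$$s(y)\tilde r-\rho^2Ay=\tilde r-By,\qquad D(y)=1-2\tilde x^\top y-y^\top Cy .$$
In particular, $D$ is concave.

**Theorem 5.1.** *Let $m\ge n$ and $\rho>0$, and assume that $\alpha$, $\beta$ and $b$ are not all zero.*

*(i) For $\tau,\mu>0$, define*
$$G=\mu^{-1}B^\top B+\tau C+\rho^2\beta^2I_n,\qquad k=\rho^2c+\mu^{-1}B^\top\tilde r-\tau\tilde x,$$
$$\Psi(\tau,\mu)=(1-\mu)\big(\tau-\|\tilde r\|^2/\mu\big)+k^\top G^{-1}k .$$
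*Then $\Psi$ is convex in $\tau$ and concave in $\mu$. With $\rho^2/\alpha^2=+\infty$ when $\alpha=0$,*
$$\rho^2\eta^2=\sup_{0<\mu<\rho^2/\alpha^2}\ \inf_{\tau>0}\ \Psi(\tau,\mu). \tag{5.1}$$

*(ii) Let $\beta=0$. For $\zeta>0$, define*
$$G_\zeta=B^\top B+\zeta C,\qquad k_\zeta=B^\top\tilde r-\zeta\tilde x,\qquad \pi_\zeta=\zeta-\|\tilde r\|^2+k_\zeta^\top G_\zeta^{-1}k_\zeta .$$
*Then*
$$\eta^2=\sup_{\zeta>0,\ \pi_\zeta\ge0}\left\{\frac{\|\tilde r\|^2-\zeta}{\rho^2}+2c^\top G_\zeta^{-1}k_\zeta+2\sqrt{\pi_\zeta\;c^\top G_\zeta^{-1}c}\right\}. \tag{5.2}$$
*This is the supremum of a concave function over an interval.*

*Proof.* If $\alpha>0$, then $C$ is positive definite. If $\alpha=0$, its kernel is spanned by $\tilde x$, and $B\tilde x=\rho^2b$. Hence $G$ in (i) and $G_\zeta$ in (ii) are positive definite.

(i) The function
$$Q(y,\mu)=2\rho^2c^\top y-\rho^2\beta^2\|y\|^2+\|\tilde r\|^2-\|\tilde r-By\|^2/\mu$$
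is jointly concave for $\mu>0$ and nondecreasing in $\mu$. On $\mathcal Y$ we have $Q(y,D(y))=\rho^2d(y)$. Also $\sup D=\rho^2/\alpha^2$, because $C\tilde x=\alpha^2\tilde x$. By (4.4),
$$\rho^2\eta^2=\sup_{0<\mu<\rho^2/\alpha^2}\ \sup_{y:\,D(y)\ge\mu}Q(y,\mu).$$
Each inner problem is a concave maximization with a strictly feasible convex constraint. By Lagrange duality under Slater's condition [12, section 28], its value is
$$\inf_{\tau\ge0}\ \sup_y\ \{Q(y,\mu)+\tau(D(y)-\mu)\}.$$
The expression in braces equals
$$(1-\mu)(\tau-\|\tilde r\|^2/\mu)+2k^\top y-y^\top Gy .$$
For $\tau>0$, its supremum over $y$ is $\Psi(\tau,\mu)$. The supremum is convex in $\tau\ge0$ and finite for $\tau>0$, so omitting $\tau=0$ does not change the infimum. It is concave in $\mu$ because the expression is jointly concave in $(y,\mu)$.

(ii) Consider the convex set
$$\mathcal Z=\{(y,\zeta):\zeta>0,\ \|\tilde r-By\|^2/\zeta\le D(y)\}.$$
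We claim that
$$\eta^2=\sup_{(y,\zeta)\in\mathcal Z}\big\{2c^\top y+(\|\tilde r\|^2-\zeta)/\rho^2\big\}. \tag{5.3}$$
By (4.4), the points of $\mathcal Z$ with $D(y)>0$ give exactly $\eta^2$. At any other point, $D(y)=0$ and $By=\tilde r$. For $0<\lambda<1$ we then have $D(\lambda y)\ge1-\lambda$ and $\tilde r-\lambda By=(1-\lambda)\tilde r$. Hence
$$d(\lambda y)\to2c^\top y+\|\tilde r\|^2/\rho^2\qquad\text{as }\lambda\to1,$$
so these points do not increase the supremum. This proves (5.3).

For fixed $\zeta$, the section of $\mathcal Z$ is the ellipsoid
$$(y-G_\zeta^{-1}k_\zeta)^\top G_\zeta(y-G_\zeta^{-1}k_\zeta)\le\pi_\zeta .$$
Maximizing $2c^\top y$ over it gives (5.2). The last assertion follows from the convexity of $\mathcal Z$. ∎

In the basis of right singular vectors of $A$, each of $G$ and $G_\zeta$ is a positive diagonal matrix plus a matrix of rank at most two. Suppose that the singular value decomposition of $A$ is known, together with $\|\tilde r\|$ and the coordinates of $\tilde x$, $c$ and $A^\top\tilde r$ in that basis. By the Sherman–Morrison–Woodbury formula, each evaluation of the objective in (5.1) or (5.2) then costs $O(n)$ operations.

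### 5.2. Accuracy of the linearized estimate

The estimate used in [2] is $\bar\eta=\min\{\|\delta\|:h+J\delta=0\}$. The adjoint of $J$ is
$$J^\top y=(\tilde ry^\top-Ay\tilde x^\top,\ \alpha Ay,\ \beta y).$$
If $A$ has full column rank and $\alpha>0$, then $JJ^\top$ is positive definite. With $\bar y=(JJ^\top)^{-1}h$, we have $\bar\eta^2=h^\top\bar y=\|J^\top\bar y\|^2$.

The lower bound below is a directional version of the usual linearization argument [3, 9]. The upper bound relies on Theorem 4.2.

**Corollary 5.2.** *Let $A$ have full column rank, and let $\alpha>0$. For every $\tilde x\in\mathbb R^n$,*
$$\frac{2\,\bar\eta}{1+\sqrt{1+2\ell(\bar y)}}\ \le\ \eta\ \le\ \sqrt{\frac{2\rho}{\rho-\|\tilde x\|}}\ \bar\eta. \tag{5.4}$$
*For $\beta=0$ and any values of $\alpha>0$ and $\|\tilde x\|$, there are data with $\eta>0$ that attain the upper bound.*

*Proof.* We start with the upper bound. Let $y\in\mathcal Y$. In (4.7), bound $\operatorname{tr}(\Delta S\Delta^\top)$ above by $\ell(-y)\|\delta\|^2$ and minimize over $\delta$. Since $h^\top y\le\bar\eta\|J^\top y\|$, we obtain
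$$d(y)\le2h^\top y-\frac{\|J^\top y\|^2}{1+\ell(-y)}\le(1+\ell(-y))\,\bar\eta^2 .$$
From $\ell(y)<1$ we get $\|y\|<1/(\rho-\|\tilde x\|)$. Hence $1+\ell(-y)\le2\rho/(\rho-\|\tilde x\|)$, and (4.4) gives the upper bound.

Now let $\delta$ be optimal. Since the smallest eigenvalue of $S$ at $\bar y$ is $-\ell(\bar y)$,
$$0=\bar y^\top H(\delta)\ge\bar\eta^2-\bar\eta\,\eta-\tfrac12\ell(\bar y)\,\eta^2 .$$
Solving for $\eta$ gives the lower bound.

For the last assertion, take $m=n=1$, $A=1$, $\tilde x\ge0$, $b=\tilde x-\rho$ and $c=-\tilde x$. Then $h=-(\rho+\tilde x)$ and $JJ^\top=2\rho(\rho+\tilde x)$, so $\bar\eta^2=(\rho+\tilde x)/(2\rho)$. Also
$$d(y)=1-2\tilde xy-\frac{1+(\rho-\tilde x)y}{1-(\rho+\tilde x)y}.$$
As $y$ decreases to $-1/(\rho-\tilde x)$, this tends to $(\rho+\tilde x)/(\rho-\tilde x)$, which is the square of the upper bound. ∎

For example, $\eta\le2.62\,\bar\eta$ whenever $\|\tilde x\|\le\alpha$, regardless of the conditioning of $A$ and the accuracy of $\tilde x$.

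### 5.3. A rigorous forward error bound

Let $A$ have full column rank, and let $\epsilon$ satisfy $\eta\le\epsilon<\sigma$. One may take the exact value from (4.4) or the upper bound in (5.4), provided it is below $\sigma$. Then $\tilde x=x(\delta)$ for some $\|\delta\|\le\epsilon$, and Theorem 3.2 gives
$$\|\tilde x-x\|\le\frac{K\epsilon+\|x\|\,\epsilon^2/\sigma^2}{(1-\epsilon/\sigma)^2}.$$
This is a rigorous counterpart of the first order estimate $K\bar\eta$.

## 6. Conclusions

We have extended the first order perturbation theory of (1.1) to finite perturbations. For a full column rank matrix $A$, the main findings are the following.

- The condition number and the single additional term $\|x\|\epsilon^2/\sigma^2$ give a sharp forward error bound for $\epsilon<\sigma$. For $\epsilon\le\sigma/10$, they determine the worst-case error of every problem up to an absolute factor.
- The minimal backward error of any nonzero vector is given by the concave problem (4.4). Each point of $\mathcal Y$ provides a lower bound on its square.
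- When $b$ may be perturbed, the linearized estimate bounds the backward error through (5.4), with no smallness hypothesis.

These results concern exact quantities. We have not analysed the floating point evaluation of (4.3), (5.1) and (5.2), in which cancellation can occur when $\eta\ll\|\tilde r\|/\rho$. The latter quantity is the classical backward error of $\tilde x$ for the system $Ax=b$ (cf. [13]).
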